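# A Kolmogorov–Petrovsky criterion for the heat equation loaded along a monotone curve

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LOADED HEAT EQUATION, CAPUTO DERIVATIVE, SINGULAR VOLTERRA EQUATION, KOLMOGOROV–PETROVSKY TEST, NON-UNIQUENESS.

*Object.* We study the first boundary value problem on the half-line, over a finite time interval, for
$$u_t-u_{xx}+\lambda\,D^\beta u\big|_{x=\gamma(t)}=f .$$
Here $\gamma$ is any continuous nondecreasing function vanishing only at $t=0$. The operator $D^\beta$ is $(-\partial_x)^\beta$ for integer $\beta$ and the right-sided Caputo derivative otherwise. Solutions are bounded and have a load integrable in time.

*Goal.* We determine the orders $\beta$ and the lines $\gamma$ for which the load can destroy uniqueness.

*Methods.* We use a Volterra integral equation, a positivity principle for its sign-changing kernel, barriers, and a spectral gap estimate.

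*Main results:*

- For every $\beta>0$, uniqueness holds for all $\lambda\in\mathbb C$ if and only if
$$\int_0 t^{-\beta/2}\Big(1+\frac{\gamma(t)}{\sqrt t}\Big)^{\beta-1}e^{-\gamma(t)^2/4t}\,dt<\infty .$$
- For $\beta=2$, the infimum of the moduli of those $\lambda$ for which uniqueness fails is $0$, $1$ or $\infty$, and each case is characterized. A second criterion is proved for continuous loads, when $\gamma$ is bounded below by a power of $t$.
- If $\beta>2$ and $\gamma\in C^2$ has $\gamma\gamma'$ and $\gamma^3\gamma''$ bounded, the homogeneous problem has infinitely many independent solutions for every $\lambda\ne0$.

*Novelty.* The main condition is necessary and sufficient, and it requires neither smoothness nor power asymptotics of the line.

## INTRODUCTION

The theory of loaded equations goes back to Nakhushev [2]. Dzhenaliev and Ramazanov [3] regard the load as a perturbation of the differential equation. It is weak if unique solvability survives, and strong if the homogeneous problem acquires nonzero solutions. The basic problem is to tell which occurs from the order of the load and the line that carries it.

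For the load $u_{xx}$ on lines of power type, the problem is Noetherian, and the dimension of its kernel can grow with $|\lambda|$ [4], [5]. The report [1] treats a spatial Caputo load of order at most two on a continuous increasing line. It proves sufficient conditions for unique solvability when $\gamma(t)\sim t^\omega$. Its Remark 3.3 asserts without proof that uniqueness fails in the remaining cases, and its conclusion points to orders above two. Further solvability conditions appear in [6]–[8], and [6] also gives an example of non-uniqueness. I know of no earlier necessary and sufficient condition for general lines.

This paper gives such a condition for every continuous nondecreasing line leaving the corner, in the class of integrable loads. It covers the operator of [1] throughout the range studied there, all integer orders, and the right-sided Caputo derivative of every order. The threshold is not a power of $t$. It lies at
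$$\gamma(t)=2\sqrt{t\log\log(1/t)}\quad(\beta=2),\qquad \gamma(t)\sim\sqrt{2(\beta-2)\,t\log(1/t)}\quad(\beta>2).$$

For $\beta=2$ the condition is the test of Petrovsky [9] for regularity of a boundary point, which is also Kolmogorov's test for Brownian motion [10]. Tests of this kind are known for singular Dirichlet problems, most recently in [12]. Their appearance for loaded equations seems to be new. For $\beta>2$ the kernel of the integral equation changes sign, and the key step is to recover positivity from the monotonicity of the line.

Section 1 collects the properties of the kernels. Section 2 states the problem, reduces it to a Volterra equation and proves the criterion (Theorem 2.1). Section 3 finds the uniqueness radius in $\lambda$ for $\beta=2$ and treats continuous loads, the class used in [1]. Section 4 counts solutions under additional assumptions on the line. In particular, it shows that the Noetherian property fails for $\beta>2$ on all lines $x=ct^\omega$ with $\omega\ge1/2$.

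## MAIN PART

## 1 Preliminaries on fractional derivatives and heat kernels

**Definition 1** ([13]). For $n-1<\beta<n$, the right-sided and left-sided Caputo derivatives are
$$D^\beta w(x)=\frac{(-1)^n}{\Gamma(n-\beta)}\int_x^\infty\frac{w^{(n)}(y)\,dy}{(y-x)^{\beta-n+1}},\qquad D_{0+}^\beta w(x)=\frac{1}{\Gamma(n-\beta)}\int_0^x\frac{w^{(n)}(y)\,dy}{(x-y)^{\beta-n+1}} .$$
For integer orders, $D^n=(-\partial_x)^n$ and $D^n_{0+}=\partial_x^n$.

The letters $c,C$ denote positive constants that may change from line to line. For $x,r>0$ put
$$K_\beta(x,r)=D^\beta\operatorname{erfc}\frac{x}{2\sqrt r},\qquad G_\beta(x,r)=r^{-\beta/2}\Big(1+\frac x{\sqrt r}\Big)^{\beta-1}e^{-x^2/4r}.$$
Set $K_\beta=0$ for $r\le0$, and $k(r)=K_\beta(1,r)$.

**Lemma 1.1** Let $\beta>0$. Then $K_\beta(x,r)=x^{-\beta}k(r/x^2)$ and $\partial_rK_\beta=K_{\beta+2}$. The function $k$ is bounded and continuous on $\mathbb R$, and
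$$k(r)=2^{1-\beta}\pi^{-1/2}\,r^{1/2-\beta}e^{-1/4r}(1+O(r)),\qquad r\downarrow0, \tag{1.1}$$
$$\int_0^\infty e^{-pr}K_\beta(x,r)\,dr=p^{\beta/2-1}e^{-x\sqrt p},\qquad \operatorname{Re}p>0, \tag{1.2}$$
$$|K_\beta(x,r)|\le CG_\beta(x,r)\le Cr^{-\beta/2}. \tag{1.3}$$
For $\beta\ge2$ there is $L=L(\beta)$ such that
$$K_\beta\ge cG_\beta\quad\text{and}\quad \partial_rG_\beta\ge0\qquad\text{whenever } x^2\ge Lr. \tag{1.4}$$

*Proof.* By scaling, $K_\beta(x,r)=r^{-\beta/2}\Phi_\beta(x/\sqrt r)$, where $\Phi_\beta=D^\beta\operatorname{erfc}(\cdot/2)$ is continuous on $[0,\infty)$. For integer $\beta$, differentiation gives
$$\Phi_\beta(\xi)=\pi^{-1/2}(\xi/2)^{\beta-1}e^{-\xi^2/4}(1+O(\xi^{-2})),\qquad \xi\to\infty .$$
For other $\beta$, the same formula follows by putting $y=2v/\xi$ in
$$\Phi_\beta(\xi)=\frac1{\Gamma(n-\beta)}\int_0^\infty y^{n-\beta-1}\Phi_n(\xi+y)\,dy .$$
This gives the properties of $k$, together with (1.3) and the first part of (1.4). The second part holds because $r\,\partial_r\log G_\beta\ge x^2/4r-\beta$.

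Finally, $\operatorname{erfc}(x/2\sqrt r)$ solves the heat equation and has Laplace transform $e^{-x\sqrt p}/p$. Applying $D^\beta$ gives $\partial_rK_\beta=K_{\beta+2}$ and (1.2). ∎

The kernel of order two is positive. We denote it by $P$ and use the classical relations
$$P(x,r)=\frac{x\,e^{-x^2/4r}}{2\sqrt\pi\,r^{3/2}}\le\frac1r,\qquad \int_0^tP(x,r)\,dr=\operatorname{erfc}\frac x{2\sqrt t},\qquad \int_0^t\frac{P(x,t-s)}{\sqrt s}\,ds=\frac{e^{-x^2/4t}}{\sqrt t}. \tag{1.5}$$

## 2 A solvability criterion for the heat equation with a load of arbitrary order

### 2.1 Statement of the problem

Fix $T>0$. Throughout, a *line* is a continuous nondecreasing function $\gamma$ on $[0,T]$ with $\gamma(0)=0$ and $\gamma(t)>0$ for $t>0$. We write $\xi(t)=\gamma(t)/\sqrt t$.

In $Q=(0,\infty)\times(0,T]$, for $\lambda\in\mathbb C$, consider
$$u_t-u_{xx}+\lambda\,(D^\beta u)(\gamma(t),t)=f(x,t), \tag{2.1}$$
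$$u(x,0)=0,\qquad u(0,t)=0. \tag{2.2}$$
A solution is a bounded function $u\in C(\overline Q)\cap C^{2,1}(Q)$ satisfying these equations, whose *load* $\mu(t)=(D^\beta u)(\gamma(t),t)$ exists and belongs to
$$X=L^1(0,T)\cap C(0,T].$$
We call $f$ *admissible* if the problem with $\lambda=0$ has such a solution $u_f$. The load of $u_f$ is denoted by $g$.

### 2.2 Reduction to a Volterra integral equation

**Lemma 2.1** For admissible $f$, the map $u\mapsto\mu$ is a bijection from the solutions of (2.1)–(2.2) onto the solutions in $X$ of
$$\mu=\lambda\mathcal K\mu+g,\qquad \mathcal K\mu(t)=\int_0^tK_\beta(\gamma(t),t-s)\,\mu(s)\,ds. \tag{2.3}$$

*Proof.* For $\mu\in X$ let
$$U\mu(x,t)=\int_0^t\mu(s)\,ds-\int_0^t\operatorname{erfc}\frac{x}{2\sqrt{t-s}}\,\mu(s)\,ds .$$
This function is bounded and continuous in $\overline Q$, satisfies (2.2), and solves $(\partial_t-\partial_x^2)U\mu=\mu(t)$ in $Q$. For $x\ge x_0>0$ and $r\le T$, each $x$-derivative of $\operatorname{erfc}(x/2\sqrt r)$ is $O(e^{-x^2/8T})$. We may therefore apply $D^\beta$ under the integral, and the load of $U\mu$ is $-\mathcal K\mu$.

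If $u$ is a solution with load $\mu$, uniqueness of bounded solutions of the heat equation gives $u=u_f-\lambda U\mu$. Taking loads gives (2.3). Conversely, if $\mu$ solves (2.3), then $u_f-\lambda U\mu$ is a solution with load $\mu$. ∎

Let $\mathcal N_\lambda\subset X$ be the space of solutions of (2.3) with $g=0$. We call the load *weak* if $\mathcal N_\lambda=\{0\}$ for all $\lambda\in\mathbb C$.

For $t\ge t_0>0$ the kernel of (2.3) is bounded and continuous. Hence every $L^1$ solution with $g\in X$ belongs to $X$, and a solution on $(0,t_0]$ extends uniquely to $(0,T]$. It is thus enough to work near $t=0$.

### 2.3 Positive solutions of the integral equation

Let $\beta\ge2$ and $\lambda>0$. For $0<\tau<T$, let $\mu_\tau\in C[\tau,T]$ solve the regular Volterra equation
$$\mu_\tau(t)=\lambda\int_{[\tau,t]}K_\beta(\gamma(t),t-s)\,d\nu_\tau(s),\qquad d\nu_\tau=\delta_\tau+\mu_\tau(s)\,ds. \tag{2.4}$$
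Put $M_\tau(t)=\nu_\tau([\tau,t])$, with $M_\tau(t)=0$ for $t<\tau$.

Fix $\varepsilon>0$ such that $k>0$ on $(0,3\varepsilon]$. By (1.1) every small $\varepsilon$ will do. Set
$$b=\min_{[\varepsilon,3\varepsilon]}k,\qquad B=\sup|k|.$$

**Lemma 2.2** Suppose that
$$\lambda\,\gamma(t_0)^{2-\beta}\ge \frac{8B}{b^2\varepsilon}. \tag{2.5}$$
Then for $0<\tau\le t\le t_0$,
$$\mu_\tau(t)\ge\tfrac12b\lambda\,\gamma(t)^{-\beta}M_\tau\big(t-\varepsilon\gamma(t)^2\big)\ge0, \tag{2.6}$$
$$M_\tau\big(t-3\varepsilon\gamma(t)^2\big)\le\frac{2\gamma(t)^{\beta-2}}{b\varepsilon\lambda}\,M_\tau(t)\le\tfrac14M_\tau(t). \tag{2.7}$$

*Proof.* Both statements hold at $t=\tau$. Assume that they hold on $[\tau,t_1]$. We extend them to $[t_1,t_2]$, where $t_2=\min(t_0,\,t_1+\varepsilon\gamma(\tau)^2)$. Finitely many such steps reach $t_0$.

For $t\in[t_1,t_2]$ put $\ell=\varepsilon\gamma(t)^2$ and $m_j=M_\tau(t-j\ell)$. Since $t-\ell\le t_1$, we have $m_1\ge m_3\ge0$. We claim that
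$$m_3\le\frac{2\gamma(t)^{\beta-2}}{b\varepsilon\lambda}\,m_1\le\frac b{4B}\,m_1. \tag{2.8}$$
The second inequality follows from (2.5). The first is trivial if $m_3=0$, so let $t-3\ell\ge\tau$. For $s\in[t-2\ell,t-\ell]$, monotonicity gives $\gamma(s)\le\gamma(t)$ and $s-\varepsilon\gamma(s)^2\ge t-3\ell$. By (2.6),
$$\mu_\tau(s)\ge\tfrac12b\lambda\gamma(t)^{-\beta}m_3 .$$
Integrating over these $s$ proves (2.8).

The kernel $K_\beta(\gamma(t),r)$ is nonnegative for $r\le\ell$, at least $b\gamma(t)^{-\beta}$ for $\ell\le r\le3\ell$, and at least $-B\gamma(t)^{-\beta}$ everywhere. Therefore
$$F(t):=\int_{[\tau,t_1]}K_\beta(\gamma(t),t-s)\,d\nu_\tau(s)\ge\gamma(t)^{-\beta}\big(b(m_1-m_3)-Bm_3\big)\ge\tfrac12b\,\gamma(t)^{-\beta}m_1 .$$
On $[t_1,t_2]$, equation (2.4) reads
$$\mu_\tau(t)=\lambda F(t)+\lambda\int_{t_1}^tK_\beta(\gamma(t),t-s)\mu_\tau(s)\,ds .$$
Here $t-s\le\ell$, so the kernel is nonnegative. Successive approximations give $\mu_\tau\ge\lambda F$, which proves (2.6). Now $m_1\le M_\tau(t)$, and (2.7) follows from (2.8). ∎

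We next let $\tau\to0$, normalizing as in Martin's construction of positive harmonic functions [14].

**Lemma 2.3** Assume (2.5), or assume $\beta=2$ and $\lambda>0$. Then there are a number $\nu_0\ge0$ and a nonnegative $\mu\in C(0,t_0]$ with $\nu_0+\int_0^{t_0}\mu=1$ and
$$\mu(t)=\lambda\nu_0K_\beta(\gamma(t),t)+\lambda\mathcal K\mu(t). \tag{2.9}$$
Under (2.5), the function $M(t)=\nu_0+\int_0^t\mu$ satisfies (2.7) whenever $t>3\varepsilon\gamma(t)^2$.

*Proof.* In both cases $\mu_\tau\ge0$, so $\nu_\tau/M_\tau(t_0)$ are probability measures on $[0,t_0]$. Along a sequence $\tau\to0$ they converge weakly to a probability measure $\nu$. By (2.4),
$$\frac{\mu_\tau(t)}{M_\tau(t_0)}\to\mu(t):=\lambda\int K_\beta(\gamma(t),t-s)\,d\nu(s),$$
pointwise and boundedly on compact subsets of $(0,t_0]$. Hence $\nu=\nu_0\delta_0+\mu\,ds$, and $M_\tau(t)/M_\tau(t_0)\to M(t)$ for $t>0$. The assertions follow. ∎

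If $\nu_0=0$, then $\mu$ extends to a nonzero element of $\mathcal N_\lambda$.

### 2.4 A necessary and sufficient condition for unique solvability

Define
$$J_\beta(\gamma)=\int_0^TG_\beta(\gamma(t),t)\,dt,\qquad I(\gamma)=\int_0^TP(\gamma(t),t)\,dt=\frac1{2\sqrt\pi}\int_0^T\xi\,e^{-\xi^2/4}\,\frac{dt}t .$$

**Theorem 2.1** For every $\beta>0$ and every line $\gamma$, the load is weak if and only if $J_\beta(\gamma)<\infty$. More precisely:

(a) If $J_\beta(\gamma)<\infty$, problem (2.1)–(2.2) has exactly one solution for every $\lambda\in\mathbb C$ and every admissible $f$.

(b) If $J_\beta(\gamma)=\infty$, then $\beta\ge2$. The homogeneous problem has a nonzero solution for every $\lambda>0$ when $\beta>2$, and for every $\lambda\ge1$ when $\beta=2$.

*Proof.* (a) If $\beta<2$, then by (1.3) the kernel is dominated by the Abel kernel $C(t-s)^{-\beta/2}$. The Neumann series for (2.3) therefore converges in $L^1$ for every $\lambda$.

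Let $\beta\ge2$. If $\xi(t_j)\le A$ along a sequence $t_j\to0$, then $\xi\le\sqrt2A$ on $[t_j/2,t_j]$, and $J_\beta=\infty$. So $\xi(t)\to\infty$ as $t\to0$. By (1.3) and (1.4), for small $t$,
$$|K_\beta(\gamma(t),t-s)|\le CG_\beta(\gamma(t),t),\qquad 0\le s\le t .$$
Thus the kernel is dominated on $(0,T]$ by an integrable function $h(t)$ of $t$ alone. This gives $\|\mathcal K^n\|_{L^1\to L^1}\le\|h\|_1^n/n!$, and (2.3) is uniquely solvable for every $\lambda$.

(b) By (1.3), $\beta\ge2$. If $\beta>2$, condition (2.5) holds for any given $\lambda>0$ and $\varepsilon$ once $t_0$ is small. So Lemma 2.3 always applies, and it remains to prove that $\nu_0=0$.

*Case 1: $\beta>2$ and $\xi\to\infty$.* By (1.4), for small $t$ the kernel is nonnegative for all $s\in[0,t]$. Then (2.9) gives $\mu(t)\ge c\lambda\nu_0G_\beta(\gamma(t),t)$. Since $\mu$ is integrable, $\nu_0=0$.

*Case 2: $\beta>2$ and $\xi(t_j)\le A$ for some $t_j\to0$.* Choose $\varepsilon$ with $3\varepsilon A^2<1$. Then (2.7) applies to $M$ at $t_j$ and gives $\nu_0\le\frac14M(t_j)\to\frac14\nu_0$. So $\nu_0=0$.

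*Case 3: $\beta=2$ and $I(\gamma)=\infty$.* Here $\mu(t)\ge\lambda\nu_0P(\gamma(t),t)$, so $\nu_0=0$. This holds for every $\lambda>0$.

*Case 4: $\beta=2$ and $I(\gamma)<\infty$.* We first show that $\xi\to0$. Suppose that $\liminf\xi<\xi_1<\xi_2<\limsup\xi$. Then there are infinitely many disjoint intervals $[s,t]$ with $\xi(s)=\xi_2$, $\xi(t)=\xi_1$ and $\xi_1\le\xi\le\xi_2$ in between. Monotonicity of $\gamma$ gives $t/s\ge(\xi_2/\xi_1)^2$. Each interval contributes at least a fixed amount to $I$, a contradiction.

So $\xi$ has a limit in $[0,\infty]$. A finite positive limit would give $I=\infty$. If $\xi\to\infty$, then $I$ and $J_2$ converge together, which is also excluded. Hence $\xi\to0$.

Let $\lambda\ge1$, $\eta>0$ and $w=\mu+\eta t^{-1/2}$. By (1.5) and (2.9),
$$w(t)\ge\nu_0P(\gamma(t),t)+\mathcal Kw(t).$$
The function $w$ attains its minimum over $(0,\tau]$ at some $t_*$. At that point the last inequality and (1.5) give
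$$w(t_*)\operatorname{erf}\big(\xi(t_*)/2\big)\ge\nu_0P(\gamma(t_*),t_*).$$
Since $\operatorname{erf}(\xi/2)\le\xi/\sqrt\pi$, for all small $\tau$ and all $\eta$ we obtain
$$w(\tau)\ge w(t_*)\ge\frac{\nu_0}{2t_*}e^{-\xi(t_*)^2/4}\ge\frac{\nu_0}{4\tau}.$$
Letting $\eta\to0$ gives $\mu(\tau)\ge\nu_0/4\tau$. Integrability forces $\nu_0=0$. ∎

**Remark 2.1** The theorem gives the following thresholds for lines prescribed near $t=0$.

| Order | Line | The load is weak exactly when |
|---|---|---|
| $\beta<2$ | any | always |
| $\beta\ge2$ | $\gamma=ct^\omega$ | $\omega<1/2$ |
| $\beta=2$ | $\gamma^2=ct\log\log\frac1t$ | $c>4$ |
| $\beta>2$ | $\gamma^2=t\big(2(\beta-2)\log\frac1t+c\log\log\frac1t\big)$ | $c>2(\beta+1)$ |

**Remark 2.2** The criterion also holds for the left-sided derivative $D^\beta_{0+}$ of [1] when $\beta\le2$ or $\beta$ is an integer. For integers, at most the sign of $\lambda$ changes.

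For non-integer $\beta<2$ the kernel is $\pm r^{-\beta/2}\Psi(x/\sqrt r)$, where $\Psi$ is the left-sided fractional integral of $\Phi_n$ of order $n-\beta\in(0,1)$. Since $\Phi_n\in L^1\cap L^\infty$, the function $\Psi$ is bounded. The kernel is again dominated by an Abel kernel, so the integral equation is uniquely solvable in $X$.

Thus, for integrable loads, the non-uniqueness asserted in [1, Remark 3.3] never occurs when $\beta<2$. For $\beta=2$ it occurs exactly when $J_2(\gamma)=\infty$.

## 3 Dependence of uniqueness on the parameter and on the class of loads

### 3.1 The uniqueness radius for a load of the second order

Put $\lambda_*(\gamma)=\inf\{|\lambda|:\mathcal N_\lambda\ne\{0\}\}$.

**Theorem 3.1** Let $\beta=2$. For every line exactly one of the following holds:

1. $I(\gamma)<\infty$ and $\gamma(t)/\sqrt t\to\infty$. Then $\lambda_*=\infty$.
2. $I(\gamma)=\infty$. Then $\lambda_*=0$, and $\mathcal N_\lambda\ne\{0\}$ for all $\lambda>0$.
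3. $I(\gamma)<\infty$ and $\gamma(t)/\sqrt t\to0$. Then $\lambda_*=1$, and $\mathcal N_\lambda\ne\{0\}$ for all $\lambda\ge1$.

*Proof.* After the proof of Theorem 2.1, only uniqueness for $q=|\lambda|<1$ in case 3 remains. Let $\mu\in\mathcal N_\lambda$, $w=|\mu|$ and $V(t)=\int_0^tw$. Then $w\le q\mathcal Kw$. Choose $\sigma\in(0,1)$ with $q\sigma^{-3/2}<1$.

For $\tau>0$ let $Z=\max_{[\tau,T]}(t-\tau)w(t)$. Split the integral $\mathcal Kw(t)$ at $s=\tau+\sigma(t-\tau)$. Use $P\le1/r$ on the earlier part and $\int P\,dr\le1$ on the later part. This gives
$$Z\le\frac{V(T)}{1-\sigma}+\frac q\sigma Z .$$
The resulting bound on $Z$ is independent of $\tau$, so $tw(t)$ is bounded. In particular, $W(t)=\sup_{s\le t}s^{3/2}w(s)$ is finite.

Now split $\mathcal Kw(t)$ at $s=\sigma t$ and use $P(x,r)\le xr^{-3/2}$ on the earlier part. Since $\gamma$ and $V$ are nondecreasing,
$$W(t)\le C\gamma(t)V(t)+q\sigma^{-3/2}W(t).$$
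Hence $V'(t)\le C\gamma(t)t^{-3/2}V(t)$. In case 3 the function $\gamma(t)t^{-3/2}$ is integrable. Since $V(0)=0$, Gronwall's inequality gives $V=0$. ∎

**Remark 3.1** In case 1, convergence of $I$ is Kolmogorov's condition for an upper function of Brownian motion [10]. In case 3 it is the Dvoretzky–Erdős condition for a lower function of the modulus of three-dimensional Brownian motion [11]. Neither probabilistic result is used here.

### 3.2 Uniqueness in the class of continuous loads

The loads constructed so far may be unbounded at $t=0$. For bounded loads of order two the relevant quantity is different:
$$\delta(\gamma)=\liminf_{t\to0}\frac1{\log(1/t)}\int_t^T\frac{ds}{\gamma(s)^2}.$$

**Theorem 3.2**

(a) If $\beta=2$ and $\delta(\gamma)=0$, then no $\mathcal N_\lambda$ contains a nonzero bounded function.

In (b) and (c), assume that $\gamma(t)\ge t^\omega$ near $0$ for some $\omega>0$.

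(b) If $\beta=2$ and $\delta(\gamma)>0$, then $\mathcal N_\lambda\cap C[0,T]\ne\{0\}$ for all sufficiently large $\lambda>0$.

(c) If $\beta>2$ and $\limsup_{t\to0}\gamma(t)^2/(t\log\frac1t)<2(\beta-2)$, then $\mathcal N_\lambda\cap C[0,T]\ne\{0\}$ for all $\lambda>0$.

*Proof.* (a) Let $\mu\in\mathcal N_\lambda$ with $|\mu|\le1$. Put $q=\max(1,|\lambda|)$ and $z=\log(2q^2)$. For $\tau>0$ define
$$\psi(t)=\exp\Big(z^2\int_\tau^t\gamma^{-2}ds\Big),\qquad F=1\ \text{ on }(0,\tau],\qquad F=2q^2\psi\ \text{ on }(\tau,T].$$
Monotonicity of $\gamma$ gives $\psi(t-r)\le\psi(t)e^{-z^2r/\gamma(t)^2}$. By (1.2), on $(\tau,T]$,
$$\mathcal KF\le1+2q^2e^{-z}\psi\le2\psi=F/q^2 .$$

Let $\phi=(\tau/t)^{1/4}F^{1/2}$. The Cauchy–Schwarz inequality and (1.5) give $q\mathcal K\phi\le\phi$ on $(\tau,T]$. Also $|\mu|\le\phi$ on $(0,\tau]$. The kernel is positive and bounded for $t\ge\tau$, so Gronwall's inequality applied to $(|\mu|-\phi)_+$ gives $|\mu|\le\phi$. Thus, for $t>\tau$,
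$$|\mu(t)|\le\sqrt2\,q\,(\tau/t)^{1/4}\exp\Big(\frac{z^2}2\int_\tau^T\gamma^{-2}ds\Big).$$
Since $\delta(\gamma)=0$, the right side tends to zero along a sequence $\tau\to0$.

(b) Put $t_j=2^{-j}T$ and $y_j=t_j/\gamma(t_j)^2$. For some $c_0>0$ and all large $n$,
$$\sum_{j=1}^ny_j\ge\int_{t_n}^T\gamma^{-2}ds\ge c_0n .$$
Take $\varepsilon=c_0/12$ and $\lambda$ so large that (2.5) holds with $t_0=T$. Let $\mu$ and $M$ be as in Lemma 2.3, and put $\eta=2/(b\varepsilon\lambda)$.

Starting at $t_j$, the map $s\mapsto s-3\varepsilon\gamma(s)^2$ can be applied $\lfloor y_j/6\varepsilon\rfloor$ times without leaving $[t_{j+1},t_j]$. By (2.7), each application multiplies $M$ by at most $\eta$. Since $\sum_{j=1}^n\lfloor y_j/6\varepsilon\rfloor\ge n$, we get $M(t_{n+1})\le\eta^n$.

Hence $\nu_0=0$ and $M(t)=O(t^N)$ with $N=\log_2(1/\eta)$. Finally, $\mu\le\lambda B\gamma^{-2}M=O(t^{N-2\omega})$, which tends to zero if $\lambda$ is large.

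(c) Choose $\sigma\in(0,\frac12]$ and $\eta>0$ such that, for small $s$,
$$s^{-\beta/2}\exp\Big(-\frac{\gamma(s)^2}{4(1-\sigma)s}\Big)\ge s^{-1-\eta}.$$
In particular $J_\beta=\infty$. Take the solution $\mu$ from Theorem 2.1(b), constructed with $\varepsilon$ so small that also $3\varepsilon L\le\frac14$. Let $t$ be small.

If $\gamma(t/2)^2\le Lt$, then (2.7) at $t/2$ gives $M(t/4)\le C\gamma(t)^{\beta-2}M(t)$.

Otherwise $\gamma(s)^2\ge Ls$ on $[t/2,t]$. For such $s$, (1.4) gives $\mu(s)\ge cs^{-1-\eta}M(\sigma s)$. Integrating, we obtain $M(\sigma t/2)\le Ct^\eta M(t)$.

In both cases $M(\sigma t/2)\le o(1)M(t)$. So $M(t)=O(t^N)$ for every $N$, and $\mu\le\lambda B\gamma^{-\beta}M\to0$. ∎

**Remark 3.2** For $\beta=2$ and lines bounded below by a power of $t$, uniqueness with continuous loads holds for all $\lambda$ if and only if $\delta(\gamma)=0$. By Theorem 2.1(a), the constant $2(\beta-2)$ in (c) cannot be increased.

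## 4 The number of solutions when the criterion fails

### 4.1 Lines close to the threshold

**Theorem 4.1** Let $\beta\ge2$ and $J_\beta(\gamma)=\infty$, and assume that $t^2G_{\beta+2}(\gamma(t),t)\to0$ as $t\to0$. (For $\beta=2$ the last condition means $\gamma(t)/\sqrt t\to\infty$.) Then for every admissible $f$, problem (2.1)–(2.2) has

- exactly one solution if $\operatorname{Re}\lambda<0$;
- a one-dimensional affine space of solutions if $\operatorname{Re}\lambda>0$.

*Proof.* The assumption implies $\xi\to\infty$. By (1.4), for small $t_0$ the function $h(t)=K_\beta(\gamma(t),t)$ is positive on $(0,t_0]$, and
$$H(t)=-\int_t^{t_0}h\,ds\to-\infty\quad\text{as }t\to0 .$$
Given $\eta>0$, Lemma 1.1 shows that for sufficiently small $t_0$,
$$|K_\beta(\gamma(t),t-s)-h(t)|\le Cs\,G_{\beta+2}(\gamma(t),t)\le\eta s/t^2 .$$
Hence $\mathcal K\mu=hM+\mathcal E\mu$, where $M(t)=\int_0^t\mu$ and $\|\mathcal E\|\le\eta$ on $L^1(0,t_0)$.

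Consider first the equation without $\mathcal E$, that is, $M'=\lambda hM+g$ with $M(0+)=0$. Its solutions are
$$M(t)=\int_0^te^{\lambda(H(t)-H(s))}g(s)\,ds\qquad(\operatorname{Re}\lambda<0),$$
$$M(t)=\zeta e^{\lambda H(t)}-\int_t^{t_0}e^{\lambda(H(t)-H(s))}g(s)\,ds\qquad(\operatorname{Re}\lambda>0),$$
where $\zeta=M(t_0)$ is arbitrary in the second formula. In both cases
$$\mu=\zeta\lambda he^{\lambda H}+\mathcal Sg,$$
with $\zeta=0$ in the first case and with $\mathcal S$ linear. Fubini's theorem gives $\|\mathcal S\|_{L^1\to L^1}\le1+|\lambda|/|\operatorname{Re}\lambda|$.

Equation (2.3) is therefore equivalent to $\mu=\zeta\lambda he^{\lambda H}+\mathcal S(g+\lambda\mathcal E\mu)$. For small $\eta$ the right side is a contraction in $L^1$. So there is exactly one solution for each allowed $\zeta$. ∎

### 4.2 Failure of the Noetherian property for orders above two

**Theorem 4.2** Let the line $\gamma$ belong to $C^2(0,T]$, with $\gamma\gamma'$ and $\gamma^3\gamma''$ bounded. This includes $\gamma=ct^\omega$ for all $\omega\ge1/2$.

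(a) If $\beta>2$, then for every $\lambda\ne0$ the space $\mathcal N_\lambda$ contains infinitely many linearly independent functions that are $O(t^N)$ for all $N$.

(b) If $\beta=2$, then $\dim(\mathcal N_\lambda\cap C[0,T])\to\infty$ as $|\lambda|\to\infty$.

For power lines, the growth in (b) goes back to [3]–[5], as does the comparison with a convolution equation after a change of time. Absorbing errors into a large spectral gap is an idea from the theory of exponential dichotomies [15].

*Proof.* **Step 1. Change of time.** Write $m=\beta-2$, $\lambda=|\lambda|e^{i\alpha}$ and $\rho=\gamma\gamma'$. For $t\le t_0$ put
$$\theta=-\int_t^{t_0}\gamma^{-2}ds .$$
Since $\gamma^2\le Ct$, we have $|\theta|\ge c\log(t_0/t)$, and $\theta$ runs over $(-\infty,0]$. Both $d\log\gamma/d\theta=\rho\ge0$ and $d\rho/d\theta=\rho^2+\gamma^3\gamma''$ are bounded.

For $s<t$ let $r=\theta(t)-\theta(s)$ and $R=(t-s)/\gamma(t)^2$. Then
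$$\partial_rR=\exp\Big(-2\int_{\theta-r}^\theta\rho\Big)\le1 .$$
For small $r$ this gives $R=r-\rho r^2+O(r^3)$ and $1/R=1/r+\rho+O(r)$, where $\rho=\rho(\theta)$.

Put $\tilde k(\theta,r)=e^{\rho/4}k(R)\,\partial_rR$, and let $a=a(\theta)$ be the large root of
$$a-m\log a=\log|\lambda|-m\log\gamma-\rho/4 .$$
We can ensure $a\ge a_0$ for any prescribed $a_0$: in (a) by taking $t_0$ small, and in (b) by taking $|\lambda|$ large. The homogeneous equation becomes
$$\mu(\theta)=e^{i\alpha}a^{-m}e^{a}\int_0^\infty\tilde k(\theta,r)\,\mu(\theta-r)\,dr. \tag{4.1}$$
By (1.1) and the above, for some $r_0>0$,
$$\begin{aligned}&|\tilde k|\le C,\qquad |\tilde k(\theta,r)-k(r)|\le Cr\,k(r)\quad(0<r\le r_0),\\ &|a(\theta)-a(\theta')|\le C|\theta-\theta'|,\qquad a(\theta')\ge a(\theta)-C\quad(\theta'\le\theta).\end{aligned} \tag{4.2}$$

Fix a large integer $d$ with $(-1)^d\cos\alpha\le0$, and let $\Theta=\pi d$. The points $\pm\Theta$ are at distance at least $\pi/2$ from $\alpha+2\pi\mathbb Z$. Exactly $d$ points of that set lie in $(-\Theta,\Theta)$. We shall construct $d$ independent solutions.

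We take $a_0\ge\Theta^2$ large, depending only on $\Theta$, $\beta$ and the constants in (4.2). All constants below are independent of $\lambda$ and $t_0$. They are also independent of $\Theta$ unless a subscript says otherwise.

The substitution $\mu(\theta)=w(\theta)\exp\big(-\int_\theta^0(a^2-\Theta^2)\big)$ turns (4.1) into
$$w(\theta)=\int_0^\infty Y(\theta,r)\,w(\theta-r)\,dr,\qquad Y=e^{i\alpha}a^{-m}e^a\,\tilde k(\theta,r)\exp\Big(-\int_{\theta-r}^\theta(a^2-\Theta^2)\Big). \tag{4.3}$$

**Step 2. Constant coefficients.** When $a\equiv A$ and $\tilde k=k$, the kernel is
$$q_A(r)=e^{i\alpha}A^{-m}e^Ak(r)e^{-(A^2-\Theta^2)r}.$$
By (1.2), its Fourier transform takes the values
$$S(z)=e^{i\alpha}(z/A)^me^{A-z},\qquad z=\sqrt{A^2-\Theta^2+\eta^2}+i\eta,\quad\eta\in\mathbb R .$$
The derivative of $\log|S|$ with respect to $\eta^2$ is $m/|z|^2-1/(2\operatorname{Re}z)$, which is negative. For $|\eta|\le\Theta+1$,
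$$\log|S|=\frac{\Theta^2-\eta^2}{2A}+O_\Theta(A^{-2}),\qquad \arg S=\alpha-\eta+O_\Theta(A^{-1}).$$
If $\big||\eta|-\Theta\big|\ge1$, these facts give $\big|\log|S|\big|\ge\Theta/2A$. Otherwise $\arg S$ is at distance at least $1/2$ from $2\pi\mathbb Z$. In both cases $|1-S|\ge\Theta/4A$. By Plancherel's theorem,
$$\|v-q_A*v\|_2\ge\frac{\Theta}{4A}\|v\|_2,\qquad v\in L^2(\mathbb R). \tag{4.4}$$

As $A\to\infty$, $S(A+\zeta)\to e^{i\alpha-\zeta}$ locally uniformly in $\zeta\in\mathbb C$. By Hurwitz's theorem, for each of the $d$ points $\eta_j\in(\alpha+2\pi\mathbb Z)\cap(-\Theta,\Theta)$ the equation $S=1$ has a root $z_j=A+\zeta_j$ with $\zeta_j\to i\eta_j$.

From $\operatorname{Re}\zeta_j=m\log|1+\zeta_j/A|$ we get $\operatorname{Re}\zeta_j=O_\Theta(A^{-2})$. Therefore, for $A\ge a_0$,
$$\operatorname{Re}z_j^2=A^2-\eta_j^2+o(1)>A^2-\Theta^2. \tag{4.5}$$

**Step 3. An a priori estimate.** We show, using only (4.2) and $a\ge a_0$, that every solution $w\in L^2(-\infty,0)$ of (4.3) satisfies
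$$\int_{-\infty}^0|w|^2\le2\int_{-3/2}^0|w|^2. \tag{4.6}$$

Let $A=a(\bar\theta)$ and $|\theta-\bar\theta|\le2$. We have $|k|+|\tilde k|\le Ce^{-0.9/(4r)}$ for all $r>0$, and $a^2-\Theta^2\ge0.9A^2+1$ on $(-\infty,\theta]$. Moreover, $1/4r+A^2r\ge5A/3$ when $2Ar\notin[\frac13,3]$. Hence
$$|Y(\theta,r)|+|q_A(r)|\le Ce^{-A/2-r}\qquad\text{if } 2Ar\notin[\tfrac13,3]. \tag{4.7}$$
When $s=2Ar\in[\frac15,5]$, formulas (1.1) and (4.2) give
$$\begin{aligned}Y(\theta,r)&=q_{a(\theta)}(r)\,(1+O(A^{-1})),\\ q_A(r)&=c\,e^{i\alpha}A^{3/2}s^{1/2-\beta}\exp\Big(-\frac{A(s-1)^2}{2s}+\Theta^2r\Big)(1+O(A^{-1})),\end{aligned} \tag{4.8}$$
and here $\Theta^2r\le5/2$. In particular,
$$|Y(\theta,r)|\le Ca(\theta)^{3/2}e^{-r}\qquad\text{for all } r>0. \tag{4.9}$$

Fix an integer $n\le-2$ and put $A=a(n)$. On $[n-2,n+2]$ introduce the variable
$$\varphi(\theta)=\frac1A\int_n^\theta a,\qquad \varphi'=1+O(A^{-1}).$$
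Let $0\le\chi\le1$ be a $2$-Lipschitz function supported in $[n-1,n+1]$ and equal to $1$ on $[n-\frac12,n+\frac12]$. Put $v=(\chi w)\circ\varphi^{-1}$, extended by zero.

For $\theta\in[n-1,n+2]$, write $r'=\varphi(\theta)-\varphi(\theta-r)$. By (4.3),
$$(v-q_A*v)(\varphi(\theta))=\int_0^\infty\Big[\chi(\theta)Y(\theta,r)-(\chi\varphi')(\theta-r)\,q_A(r')\Big]w(\theta-r)\,dr ,$$
where the second term is zero outside the support of $\chi$.

If $2Ar\notin[\frac14,4]$, the bracket is $O(e^{-A/2-r})$ by (4.7).

If $2Ar\in[\frac14,4]$, then $2Ar'=2a(\theta)r\,(1+O(A^{-2}))$ and $\Theta^2|r-r'|=O(A^{-1})$. Since $a(\theta)-A=O(1)$, formula (4.8) gives
$$Y(\theta,r)=q_A(r')\big(1+O(A^{-1}+(2Ar'-1)^2)\big).$$
Also $\chi(\theta)-(\chi\varphi')(\theta-r)=O(A^{-1})$. In the variable $\varphi$, this part of the bracket is thus dominated by a convolution kernel whose $L^1$ norm is at most
$$C\int_{1/5}^5\sqrt A\,e^{-A(s-1)^2/10}\big(A^{-1}+(s-1)^2\big)\,ds\le\frac CA .$$

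To the left of $\varphi(n-1)$, both $v$ and $q_A*v$ vanish. To the right of $\varphi(n+2)$, $v$ vanishes and $q_A*v$ involves only lags covered by (4.7). The inequalities of Young and Cauchy–Schwarz now give
$$\|v-q_A*v\|_2^2\le\frac{C}{A^2}\int_{-\infty}^{n+2}e^{\theta-n}|w(\theta)|^2\,d\theta .$$
Combine this with (4.4) and sum over $n\le-2$:
$$\Theta^2\int_{-\infty}^{-3/2}|w|^2\le C_0\int_{-\infty}^0|w|^2 .$$
The constant $C_0$ does not depend on $\Theta$. Choosing $d$ so large that $\Theta^2\ge2C_0$ proves (4.6).

**Step 4. Passage to the limit.** For $\theta_*<-2$, replace $a(\theta)$ by $A=a(\theta_*)$ and $\tilde k(\theta,r)$ by $k(r)$ when $\theta\le\theta_*$. Conditions (4.2) hold with the same constants.

On $(-\infty,\theta_*]$ the modified equation (4.3) has the $d$ independent solutions
$$\exp\big((z_j^2-A^2+\Theta^2)\theta\big).$$
They are square integrable by (4.5). Continue them to $\theta=0$ by solving a regular Volterra equation. By (4.6), their span has a basis $w_1^*,\dots,w_d^*$ that is orthonormal in $L^2(-\frac32,0)$ and satisfies $\|w_j^*\|_{L^2(-\infty,0)}\le\sqrt2$.

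Let $\theta_*\to-\infty$ along a sequence for which each $w_j^*$ converges weakly to some $w_j$. The modified kernel equals $Y(\theta,r)$ when $\theta-r>\theta_*$, and both kernels satisfy (4.9). For fixed $\theta$, the modified kernels therefore converge to $Y(\theta,\cdot)$ in $L^2$.

The equation now shows that $w_j^*\to w_j$ pointwise and locally boundedly. Hence the $w_j$ solve (4.3) and remain orthonormal in $L^2(-\frac32,0)$. By (4.9),
$$|w_j(\theta)|\le Ca(\theta)^{3/2}=O\big((1+|\theta|)^{3/2}\big).$$

The corresponding functions $\mu_j$ are $d$ independent solutions of (4.1), and they tend to zero as $t\to0$. If $\beta>2$, then $a(\theta)\to\infty$ as $\theta\to-\infty$. In that case they decay faster than every exponential in $|\theta|$, hence faster than every power of $t$. Since $d$ can be arbitrarily large, (a) and (b) follow. ∎

## CONCLUSION

For problem (2.1)–(2.2) on an arbitrary continuous nondecreasing line leaving the corner, with integrable loads, we have proved that:

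- the load is weak exactly when $J_\beta(\gamma)<\infty$, for every order $\beta>0$;
- at order two, the uniqueness radius takes only the values $0$, $1$ and $\infty$.

Under the additional assumptions of Theorems 3.2, 4.1 and 4.2, we have also proved that:

- at order two, uniqueness with continuous loads for all $\lambda$ is equivalent to $\delta(\gamma)=0$;
- just beyond the threshold, the solution is unique for $\operatorname{Re}\lambda<0$ and depends on one free constant for $\operatorname{Re}\lambda>0$;
- above order two, the null space is infinite-dimensional for every $\lambda\ne0$.

Non-monotone lines and left-sided Caputo derivatives of non-integer order above two are not treated. The dimension of $\mathcal N_\lambda$ for general lines with $J_\beta=\infty$ remains open, as does the case $\operatorname{Re}\lambda=0$, $\lambda\neq0$, of Theorem 4.1.
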